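# Sharp Rate Bounds for Sparse Weighted Euclidean Superimposed Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the largest size $N_s$ of a weighted Euclidean superimposed code (WESC) whose unit-norm codewords have length $m$ and $m/s$ nonzero entries. In such a code, bounded integer combinations of at most $K$ codewords lie at distance at least $d$ from each other. For $s,m/s\to\infty$, Dai and Milenkovic showed that the rate is at least $(1/(2K)+o(1))(\log s)/s$. We determine the first-order behavior of $\log(N_s/K)$ in this limit when $0<d<1$ is fixed, $K\to\infty$ and $K=o(s\log s)$. For $K=s^{\theta+o(1)}$ with $0<\theta<1$, the optimal coefficient of $(\log s)/s$ is $\min\{1/2-\theta/4,\,1-\theta\}$, while binary codewords reach only $(1-\theta)/2$. For fixed $K$, we replace $1/(2K)$ by $(2K-d^2)/(4K-2)$, and we prove that this value is optimal when $K$ is a power of two or $d=1$.

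## I. INTRODUCTION

A superimposed code allows one to identify a small set of codewords from a single combination of them. The combination is a Boolean sum in the work of Kautz and Singleton [1], and a real sum in the Euclidean model of Ericson and Györfi [2]. Dai and Milenkovic [3] introduced weighted Euclidean superimposed codes (WESCs), in which each of the at most $K$ active codewords also carries a bounded integer weight. The codeword matrix of a WESC with minimum distance $d$ is a compressed sensing matrix for bounded integer signals, and it permits exact recovery under any noise of norm less than $d/2$. With no constraint on the supports, the best rate is of order $(\log K)/K$ [2]–[4].

Sparse codewords are attractive because they make storage and iterative decoding cheaper. In [5], Dai and Milenkovic considered codewords that are nonzero in a $1/s$ fraction of their $m$ coordinates. By bounding pairwise correlations, they showed that the rate

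$$\frac{\log s}{s}\left(\frac1{2K}+o(1)\right) \tag{1}$$

is achievable as $s,m/s\to\infty$. Their counting upper bound for binary codewords has coefficient $1$ in place of $1/(2K)$.

More is known about related problems that involve no Euclidean distance. Lefmann, Pudlák and Savický [6] studied binary matrices of fixed column weight in which any $2K$ columns are independent modulo two. In the present normalization, they obtained the coefficient $K/(2K-1)$, with a converse that matches up to rounding when $K$ is a power of two. Other finite fields are treated in [7], [8], and the same coefficient is achievable for the noiseless compositional multiple-access channel [9]. Dependencies of growing size modulo two are governed by the hypergraph Moore bound, which was established up to logarithmic factors in [10]–[12] and in full in [13], [14]. On the achievability side, the standard expansion properties of random sparse binary matrices, used for sensing in [15], already remove the factor $1/K$ from (1).

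These results concern finite alphabets. The entries of a sparse WESC are real, and their useful precision is limited only by the norm and distance constraints. In this paper we find how much this freedom is worth. Our main theorem gives matching first-order bounds when $s,m/s,K\to\infty$ and $K=o(s\log s)$. The distance must stay bounded away from one, and it may decrease polynomially in $s$. For fixed $d$, the optimal rate changes form at $K=s^{2/3+o(1)}$. For $K=s^{\theta+o(1)}$ with $2/3\le\theta<1$, it is twice the best rate of binary codes. For fixed $K$, we prove a distance-dependent version of the bounds of [6], with a converse that applies to arbitrary real codewords.

The main converse uses a Kikuchi graph [16], [10] built from quantized codewords. We count walks with distinct edge labels, in the spirit of [12], and control the accumulated quantization error by the reversibility argument behind Ball's Markov type inequality [17]. The resulting bound is met by a random code with continuously distributed amplitudes.

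Section II gives the definitions and states the results. Section III treats growing $K$, and Section IV treats fixed $K$ and binary codewords. Section V lists the cases that remain open. Two auxiliary estimates are proved in the Appendix.

## II. DEFINITIONS AND MAIN RESULTS

### A. Regular Sparse WESCs

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_0$ counts nonzero entries. A code consists of unit vectors $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^m$, which form the columns of a matrix $\mathbf C$. Let $B_t=\{\pm1,\dots,\pm t\}$, where the positive integer $t$ is fixed throughout.

*Definition 1 ([5]):* A code is an $(N,m,K,d,B_t)$ WESC if $\|\mathbf C\mathbf b-\mathbf C\mathbf b'\|\ge d$ for all distinct $\mathbf b,\mathbf b'\in(B_t\cup\{0\})^N$ with $\|\mathbf b\|_0,\|\mathbf b'\|_0\le K$. It is regular with sparsity $s$, where $s\mid m$, if every codeword has exactly

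$$w:=m/s$$

nonzero entries.

We write $N_s=N_s(m,K,d,B_t)$ for the largest size of such a regular WESC. We write $N_s^{\rm bin}$ for the largest size when all nonzero entries equal $1/\sqrt w$, and call these codes binary.

### B. The Code Exponent for Growing $K$

Fix $c>0$ and $0<d_0<1$. In this subsection and in Section III we assume that

$$s^{-c}\le d\le d_0,\qquad 1\le K\le s\log s, \tag{2}$$

and that $s$ is sufficiently large. Implied constants depend only on $c$, $d_0$ and $t$. Define

$$F_1=\frac12\log\frac{s}{d\sqrt K},\qquad F_2=\log\frac{s\log s}{K}.$$

Our main result is the following.

*Theorem 1:* Assume (2). If $s,w,K\to\infty$ and $K=o(s\log s)$, then

$$\frac{\log(N_s/K)}{m}=\frac{1+o(1)}{s}\,\min\{F_1,F_2\}.$$

This rate is attained by nonnegative codewords.

*Remark 1:* One may replace $N_s/K$ by $N_s$ if $w\ge\log s$, or if $K\le s^{1-\epsilon}$ for a fixed $\epsilon>0$. In particular, for fixed $0<d<1$ and $K=s^{\theta+o(1)}\to\infty$,

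$$\frac{\log N_s}{m}\cdot\frac{s}{\log s}\longrightarrow
\begin{cases}\dfrac12-\dfrac\theta4,&0\le\theta\le\dfrac23,\\[2mm] 1-\theta,&\dfrac23\le\theta<1.\end{cases} \tag{3}$$

Theorem 1 follows from a random coding bound, Lemma 1, and a pair of converses, Theorem 2. For $k\ge1$, put

$$\Lambda(k)=\log\left[\frac sk\log\left(1+\frac{k^{3/4}}{\sqrt{sd}}\right)\right].$$

*Lemma 1:* There is a constant $c_0=c_0(d_0,t)$ with the following property. If $0<d\le d_0$, $w\ge6$ and $\Lambda(K)\ge c_0$, then there is a regular $(N,m,K,d,B_t)$ WESC with sparsity $s$ and nonnegative codewords such that

$$\log(N/K)\ge(w-2)\Lambda(K)-O(w).$$

*Theorem 2:* Under (2),

$$\frac{\log(N_s/K)}w\le F_1+O\left(\log\log s+\frac{\log s}K+\frac{\log s}w\right) \tag{4}$$

and

$$\frac{\log(N_s/K)}w\le F_2+O\left(1+\frac{\log s}K\right). \tag{5}$$

*Remark 2:* The range of Theorem 1 ends where sparsity stops affecting the order of the rate. Inside this range, the rate in the theorem is $o((\log K)/K)$. For $K=\lfloor\kappa s\log s\rfloor$ with a small constant $\kappa>0$, Lemma 1 already gives rate $\Omega(1/s)=\Omega((\log K)/K)$. For fixed $d$, this is the order of the rate of unconstrained WESCs.

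### C. Fixed $K$ and Binary Codewords

Let

$$\rho(K,d)=\frac{2K-d^2}{4K-2}=\frac12+\frac{1-d^2}{4K-2}.$$

*Theorem 3:* Fix $0<d\le1$, and let $s,w\to\infty$.

1) (lower bound) For every fixed $K$,
$$\frac{\log N_s}m\ge\frac{\log N_s^{\rm bin}}m\ge\frac{\log s}s\bigl(\rho(K,d)+o(1)\bigr).$$

2) (upper bound) For every fixed $K$, with $K_0=2^{\lfloor\log_2K\rfloor}$,
$$\frac{\log N_s}m\le\frac{\log s}s\bigl(\rho(K_0,d)+o(1)\bigr).$$

3) (binary codes) If $K=s^{\theta+o(1)}$ with $0<\theta<1$, then
$$\frac{\log N_s^{\rm bin}}m=\frac{\log s}s\left(\frac{1-\theta}2+o(1)\right).$$

*Remark 3:* Part 1 multiplies the coefficient in (1) by at least $K$. Parts 1 and 2 agree when $K$ is a power of two, and for every $K$ when $d=1$. In all other cases their ratio is at most $1+(K_0-1)/(2K_0-1)^2\le10/9$. As $d\to0$, the coefficient $\rho(K,d)$ tends to the value $K/(2K-1)$ of [6], [9].

*Remark 4:* Part 3 is the counterpart of the hypergraph Moore bound for our problem, and we include it for comparison with (3). Binary codewords are asymptotically optimal when $K$ is a fixed power of two. For fixed $d<1$, they are strictly suboptimal at every $0<\theta<1$.

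## III. ON THE CODE EXPONENT FOR GROWING $K$

### A. Proof of Theorem 1

Let $F=\min\{F_1,F_2\}$. We have $F_1\ge\frac14\log(s/\log s)$ and $F_2\to\infty$, so $F\to\infty$. The error term in (4) is $o(\log s)$, and hence $o(F_1)$. Put $z=K^{3/4}/\sqrt{sd}$, so that $sz/K=e^{F_1}$.

Suppose first that $K\le s^{5/6}$. Then $F=\Omega(\log s)$, and the error term in (5) is $o(F_2)$. The inequality $\log(1+z)\ge\frac12\min\{z,1\}$ gives

$$\Lambda(K)\ge\min\{F_1,\,F_2-\log\log s\}-\log2=(1-o(1))F.$$

Suppose next that $K>s^{5/6}$. The error term in (5) is now $O(1)=o(F_2)$. Moreover $z\ge s^{1/8}$, so

$$\Lambda(K)\ge F_2-\log8\ge(1-o(1))F.$$

In both cases, Lemma 1 and Theorem 2 yield $\log(N_s/K)=(1+o(1))wF$. Dividing by $m=sw$ proves the theorem. $\blacksquare$

### B. Proof of Lemma 1

Let $g$ be a random variable with values in $[\eta,1]$, where $\eta>0$. Divide the coordinates into $w$ blocks of length $s$. A random codeword selects one position uniformly in each block. In each of the first $w-1$ blocks, it places a copy of $g/\sqrt w$ at the selected position. All these choices are independent. In the last block it places the positive number that makes its norm equal to one. The codeword is nonnegative and has exactly $w$ nonzero entries.

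Let the columns of $\mathbf C$ be drawn independently in this way. Denote by $p_k$ the supremum of $\Pr(\|\mathbf C\mathbf b\|<d)$ over integer vectors $\mathbf b$ with $\|\mathbf b\|_0=k$. The next two lemmas hold for all $0<d\le1$ and do not require (2).

*Lemma 2:* Let $\lambda,y>0$, and put $\beta=\sup_{a\in\mathbb R,\,|b|\ge1}\mathrm E\,e^{-\lambda(a+bg)^2}$. Then

$$p_k\le e^{\lambda d^2w}\left[\left(\frac{k}{sy}\right)^k\exp\left(sy\,e^{-\lambda\eta^2}+s\beta(e^y-1-y)\right)\right]^{w-1}.$$

*Proof:* See Appendix A. $\blacksquare$

*Lemma 3:* Suppose that $p_k\le e^{-(k-1)E_k}$ for $2\le k\le2K$. Then there is an $(N,m,K,d,B_t)$ WESC with codewords from the ensemble and

$$N\ge N_0:=\left\lfloor\frac1{96et^2}\min_{2\le k\le2K}ke^{E_k}\right\rfloor.$$

*Proof:* Draw $M=2N_0$ codewords. Call $\mathbf b\in(B_{2t}\cup\{0\})^M$ bad if $2\le\|\mathbf b\|_0\le2K$ and $\|\mathbf C\mathbf b\|<d$. Since $k!\ge(k/e)^{k-1}$, the expected number of bad vectors is at most

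$$\sum_{k=2}^{2K}\binom Mk(4t)^kp_k\le M\sum_{k=2}^{2K}\left(\frac{16et^2M}{ke^{E_k}}\right)^{k-1}\le M\sum_{k\ge2}3^{-(k-1)}=\frac M2.$$

Take an outcome with at most $M/2$ bad vectors, and delete one codeword from the support of each. At least $N_0$ codewords remain, and they support no bad vector. An integer vector with one nonzero entry has $\|\mathbf C\mathbf b\|\ge1\ge d$. This covers all differences that arise in Definition 1. $\blacksquare$

We now prove Lemma 1. Since $\log(1+x)/x$ is decreasing, so is $k^{1/4}e^{\Lambda(k)}$. Hence $\Lambda(k)$ is decreasing, and so is $ke^{(w-2)\Lambda(k)}$ for $w\ge6$. Also $\Lambda(2K)\ge\Lambda(K)-\log2$. Taking $c_0\ge\log2$, we get $\Lambda(k)\ge0$ for all $k\le2K$.

Let $g$ be uniform on $[d,1]$, so that $\eta=d$. For $2\le k\le2K$, apply Lemma 2 with

$$\lambda=\frac{k+\Lambda(k)}{d^2},\qquad y=\log\left(1+\frac{k^{3/4}}{\sqrt{sd}}\right).$$

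Then $sy=ke^{\Lambda(k)}$ and $sy\,e^{-\lambda\eta^2}=ke^{-k}\le k$. For $|b|\ge1$, the density of $a+bg$ is at most $1/(1-d_0)$. Therefore

$$\beta\le\frac{\sqrt{\pi/\lambda}}{1-d_0}\le\frac{d\sqrt\pi}{(1-d_0)\sqrt k}.$$

Since $e^y-1-y\le(e^y-1)^2/2=k^{3/2}/(2sd)$, it follows that $s\beta(e^y-1-y)\le k/(1-d_0)$. With $c_1=2+1/(1-d_0)$, we obtain

$$\begin{aligned}\log p_k&\le-\bigl((w-1)k-w\bigr)\Lambda(k)+c_1wk\\&\le-(k-1)\bigl((w-2)\Lambda(k)-2c_1w\bigr),\end{aligned}$$

where the second line uses $k\ge2$.

Apply Lemma 3 with $E_k=(w-2)\Lambda(k)-2c_1w$. The minimum is attained at $k=2K$, so

$$N\ge\left\lfloor\frac{K}{48et^2}\exp\bigl((w-2)(\Lambda(K)-\log2)-2c_1w\bigr)\right\rfloor.$$

For $c_0$ large enough, the number inside the floor is at least one, and rounding loses at most a factor of two. This proves Lemma 1. $\blacksquare$

### C. Proof of Theorem 2

Put $u=\lceil K/\log s\rceil$. By (2), $1\le u\le s$.

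*1) The bound (5).* We pass to a subcode supported on few coordinates and apply a sphere packing argument of the kind used in [4].

A uniformly random set of $uw$ coordinates contains a given support with probability

$$\binom{uw}w\Big/\binom{sw}w\ge\left(\frac u{es}\right)^w.$$

Hence some set of $uw$ coordinates contains the supports of $N'\ge N(u/(es))^w$ codewords.

Suppose that $N'\ge K$. A sum of $K$ unit vectors with independent uniform signs has mean squared norm $K$. Thus each $K$-subset of the subcode has a signed sum of norm at most $\sqrt K$. These sums are at mutual distance at least $d$ in a space of dimension $uw$. Comparing volumes gives

$$(N'/K)^K\le\binom{N'}K\le\left(1+2\sqrt K/d\right)^{uw}.$$

The inequality between the outer terms also holds when $N'<K$. Consequently,

$$\frac{\log(N/K)}w\le\log\frac{es}u+\frac uK\log\left(1+\frac{2\sqrt K}d\right).$$

The first term is at most $F_2+1$. The second is $(1/\log s+1/K)\cdot O(\log s)$ by (2). This proves (5).

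*2) The bound (4).* We need two lemmas, neither of which requires (2). The first is a form of the Markov type inequality of [17] for functions on edges.

*Lemma 4:* Let $G$ be a finite nonempty multigraph without loops or isolated vertices. Assign to each oriented edge a vector in $\mathbb R^m$ of norm at most $\delta$, so that reversing an edge negates its vector. Start a simple random walk at a vertex chosen with probability proportional to its degree. Then the vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_K$ on its first $K$ steps satisfy

$$\mathrm E\|\boldsymbol\xi_1+\dots+\boldsymbol\xi_K\|^2\le K\delta^2.$$

*Proof:* See Appendix B. $\blacksquare$

Lemma 4 lets us quantize codewords with error of order $d/\sqrt K$. The triangle inequality would require error of order $d/K$, which would not give a tight bound.

*Lemma 5:* Let $\Omega=-\Omega$ be a finite subset of $\mathbb R^m$, and let $1\le h\le\ell$ be integers. Suppose that every codeword of an $(N,m,K,d,B_t)$ WESC with $d>0$ lies within distance $d/(4\sqrt K)$ of a sum of $2h$ elements of $\Omega$, with repetitions allowed. Then

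$$N\le4K^2\,\Gamma^h\,(e\Gamma)^{2\ell/K},\qquad\text{where }\Gamma=1+|\Omega|/\ell.$$

*Proof:* Let $\mathcal M_j$ be the family of multisets of size $j$ over $\Omega$. For a multiset $S$, let $\sigma(S)\in\mathbb R^m$ be the sum of its elements. From $|\mathcal M_j|=\binom{|\Omega|+j-1}j$ we get $|\mathcal M_\ell|\le(e\Gamma)^\ell$, and $|\mathcal M_{j+1}|\le\Gamma|\mathcal M_j|$ for $j\ge\ell$. Thus $V:=|\mathcal M_{\ell+h}|$ satisfies

$$V\le\Gamma^h|\mathcal M_\ell|\le(e\Gamma)^{2\ell}. \tag{6}$$

Since $\Omega$ is symmetric, for each codeword we can fix $P_i,Q_i\in\mathcal M_h$ with

$$\mathbf v_i=\sigma(Q_i)-\sigma(P_i)+\mathbf r_i,\qquad\|\mathbf r_i\|\le d/(4\sqrt K).$$

Form a bipartite multigraph whose two sides are copies of $\mathcal M_{\ell+h}$. For each $i$ and each $S\in\mathcal M_\ell$, join the left vertex $S\uplus P_i$ to the right vertex $S\uplus Q_i$ by an edge with label $i$. Here $\uplus$ adds multiplicities. Every vertex meets at most one edge with any given label.

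The graph has $2V$ vertices and $N|\mathcal M_\ell|$ edges. Repeatedly delete vertices of degree less than

$$D:=\frac{N|\mathcal M_\ell|}{2V}\ge\frac N{2\Gamma^h}. \tag{7}$$

This cannot remove all the edges, so it leaves a nonempty subgraph $G$ of minimum degree at least $D$. If $D<2K^2$, the lemma follows from (7). We may therefore assume that $D\ge2K^2$.

Let $X_0,\dots,X_K$ be the random walk of Lemma 4 on $G$. Let $i_j$ be the label of step $j$. Put $\varepsilon_j=1$ if this step goes from left to right, and $\varepsilon_j=-1$ otherwise. Telescoping gives

$$\sum_{j=1}^K\varepsilon_j\mathbf v_{i_j}=\sigma(X_K)-\sigma(X_0)+\sum_{j=1}^K\varepsilon_j\mathbf r_{i_j}. \tag{8}$$

Call the walk good if its labels are distinct and the last sum in (8) has norm less than $d/2$. Step $j$ repeats a label with probability at most $(j-1)/D$, so a repetition occurs with probability at most $K^2/(2D)\le1/4$. By Lemma 4, the last sum in (8) has mean squared norm at most $d^2/16$. Its norm is therefore at least $d/2$ with probability at most $1/4$. Hence there is a vertex $x$ such that a walk started at $x$ is good with probability at least $1/2$.

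Consider two good walks from $x$ with the same endpoint. By (8), their signed sums of codewords are at distance less than $d$. Each sum has $K$ distinct codewords and coefficients in $\{\pm1\}\subseteq B_t$. By Definition 1, the two walks must use the same set of labels.

A walk from $x$ is determined by its sequence of labels. Hence at most $K!$ good walks lead from $x$ to any given endpoint. There are at most $V$ possible endpoints, and each walk from $x$ has probability at most $D^{-K}$. Thus

$$\frac12\le VK!\,D^{-K},$$

and so $D\le2KV^{1/K}$. Together with (6) and (7), this proves the lemma. $\blacksquare$

To apply Lemma 5, put

$$\Delta=\frac d{4\sqrt{Kw}},\qquad q=\left\lceil\frac{4\sqrt K\log s}d\right\rceil,$$

and let

$$\Omega=\{a\Delta\mathbf e_j:\ a\in\mathbb Z,\ |a|\le q,\ 1\le j\le m\},$$

where the $\mathbf e_j$ are the standard basis vectors. Then $|\Omega|\le3qm$.

Round each entry of a codeword $\mathbf v$ toward zero to a multiple $a_j\Delta$ of $\Delta$. The error has norm at most $\Delta\sqrt w=d/(4\sqrt K)$. Individual $|a_j|$ may exceed $q$, since the entries of $\mathbf v$ need not have comparable sizes. However, the Cauchy–Schwarz inequality gives

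$$\sum_j|a_j|\le\frac{\sqrt w}\Delta\le\frac{qw}{\log s}.$$

The vector $a_j\Delta\mathbf e_j$ is a sum of $\lceil|a_j|/q\rceil$ elements of $\Omega$, and at most $w$ of the $a_j$ are nonzero. The rounded codeword is therefore a sum of at most $w(1+1/\log s)$ elements of $\Omega$. As $\mathbf 0\in\Omega$, Lemma 5 applies with

$$h=\left\lceil\frac w2\left(1+\frac1{\log s}\right)\right\rceil\le w,\qquad\ell=uw.$$

For these parameters,

$$\Gamma\le1+\frac{3qs\log s}K=O\left(e^{2F_1}\log^2s\right).$$

Hence $\log\Gamma\le2F_1+O(\log\log s)$, which is $O(\log s)$ by (2). It follows that

$$h\log\Gamma\le wF_1+O(w\log\log s+\log s)$$

and

$$\frac{2\ell}K\log(e\Gamma)=O\left(w+\frac{w\log s}K\right).$$

Finally, $\log(4K^2)=O(\log s)$. Adding these three estimates proves (4). $\blacksquare$

## IV. PROOF OF THEOREM 3

*Part 1.* Take $g\equiv1$ in the ensemble of Section III-B. The codewords are then binary, $\eta=1$, and $\beta\le1$. Assume that $2K<s$ and $w\ge2$. For $2\le k\le2K$, apply Lemma 2 with

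$$y=\sqrt{k/s},\qquad\lambda=\tfrac12\log(s/k).$$

Then $k/(sy)=e^{-\lambda}$ and $sy\,e^{-\lambda}=k$. Since $y\le1$, we also have $s(e^y-1-y)\le sy^2=k$. Hence

$$\begin{aligned}\log p_k&\le-\tfrac12\bigl((w-1)k-d^2w\bigr)\log\frac sk+2wk\\&\le-(k-1)\left[\bigl(w\rho(K,d)-1\bigr)\log\frac s{2K}-4w\right].\end{aligned}$$

The second line uses $k\le2(k-1)$ and $(k-d^2)/(2k-2)\ge\rho(K,d)$. Whenever $w\to\infty$ and $s/K\to\infty$, Lemma 3 now gives

$$\log N_s^{\rm bin}\ge\bigl(w\rho(K,d)-1\bigr)\log\frac s{2K}-O(w). \tag{9}$$

For fixed $K$, this is Part 1.

*Part 2.* We combine the repeated pairing of [6] with a classification of real vectors by their largest entries, as used by Nelson and Nguyễn [18, Lemma 9].

Write $k=2K_0=2^r$, and fix $\alpha$ with $\rho(K_0,d)<\alpha<k/(2k-2)$. Then $1/2<\alpha<1$, and

$$\gamma:=k-2(k-1)\alpha\in(0,d^2).$$

Put $h=\lceil\alpha w\rceil$ and $n_i=2h-2^i(2h-w)$. Thus $n_0=w$ and $n_{i+1}=2(n_i-h)$. The sequence $n_i$ is decreasing, and $n_r/w\to\gamma>0$. For large $w$, we therefore have $h<n_i\le w$ for all $i<r$. Fix $\epsilon>0$ so small that

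$$(1+\epsilon)^r\le4,\qquad(1+\epsilon)^{r/2}\sqrt\gamma+k\epsilon<d. \tag{10}$$

A *group of level $i$* consists of $2^i$ distinct codewords, a sign for each of them, and a vector $\mathbf z$ within distance $(2^i-1)\epsilon$ of their signed sum, such that

$$\|\mathbf z\|_0\le n_i,\qquad\|\mathbf z\|^2\le(1+\epsilon)^in_i/w.$$

The codewords themselves form $N$ disjoint groups of level zero. For large $w$, no group of level $r$ exists. Indeed, by (10), its signed sum of $2K_0$ distinct codewords would have norm less than $d$. Writing this sum as a difference of two signed sums of $K_0$ codewords would contradict Definition 1.

Consider a group of level $i<r$. Choose $h$ coordinates on which $\mathbf z$ is largest in absolute value. Call the restriction of $\mathbf z$ to these coordinates its head, and the remainder its tail. The tail has at most $n_i-h$ nonzero entries, and its squared norm is at most

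$$(1-h/n_i)\|\mathbf z\|^2\le(1+\epsilon)^i(n_i-h)/w=:T.$$

The head lies in the ball of radius two in $\mathbb R^h$. By the usual volume bound for nets, this ball can be partitioned into at most $(1+8/\epsilon)^h$ cells of diameter at most $\epsilon$. The type of the group is its set of head coordinates together with the cell containing its head. Put

$$L=1+\lceil1/\epsilon\rceil,\qquad Z=L\binom mh(1+8/\epsilon)^h.$$

Among more than $Z$ disjoint groups of level $i$, some $L$ have the same type. Their tails $\boldsymbol\tau_1,\dots,\boldsymbol\tau_L$ satisfy

$$\sum_{a<b}\|\boldsymbol\tau_a-\boldsymbol\tau_b\|^2\le L\sum_a\|\boldsymbol\tau_a\|^2\le L^2T.$$

Hence, for some $a\ne b$,

$$\|\boldsymbol\tau_a-\boldsymbol\tau_b\|^2\le\frac{2LT}{L-1}\le(1+\epsilon)^{i+1}\frac{n_{i+1}}w.$$

Merge these two groups, reverse the signs in the second, and use $\boldsymbol\tau_a-\boldsymbol\tau_b$ as the new vector. It has at most $n_{i+1}$ nonzero entries. The two heads differ by at most $\epsilon$, so the new vector is within $2(2^i-1)\epsilon+\epsilon=(2^{i+1}-1)\epsilon$ of the new signed sum. We have obtained a group of level $i+1$.

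By repeating this step on the unused groups, we turn any $M$ disjoint groups of level $i$ into at least $(M-Z)/2$ disjoint groups of level $i+1$. There are thus at least $2^{-r}N-Z$ groups of level $r$. Since there are none, $N\le2^rZ$, and

$$\log N\le h\log(em/h)+O(w)=(\alpha+o(1))\,w\log s.$$

Letting $\alpha$ decrease to $\rho(K_0,d)$ proves Part 2.

*Part 3.* The lower bound follows from (9), because $\rho(K,d)\ge1/2$. For the upper bound, apply Lemma 5 with

$$\Omega=\{\mathbf 0\}\cup\{\pm\mathbf e_j/\sqrt w:1\le j\le m\},\qquad h=\lceil w/2\rceil,\qquad\ell=w\lceil K/\log s\rceil.$$

Every binary codeword is exactly a sum of $2h$ elements of $\Omega$, and $\Gamma\le1+3s(\log s)/K=s^{1-\theta+o(1)}$. Hence

$$\log N_s^{\rm bin}\le h\log\Gamma+O(w+\log s)\le\left(\frac{1-\theta}2+o(1)\right)w\log s.\qquad\blacksquare$$

## V. CONCLUSION

For $s,m/s\to\infty$, we determined the first-order behavior of $\log(N_s/K)$ when $K\to\infty$, $K=o(s\log s)$ and $d$ satisfies (2). For fixed $K$ and $d$, we determined the rate when $K$ is a power of two or $d=1$. For the other fixed parameters, our bounds differ by a factor of at most $10/9$. We have not determined the leading constant when $K$ is of order $s\log s$ or larger. Our lower bounds are probabilistic, so explicit constructions and efficient decoders at these rates also remain to be found.

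## APPENDIX

### A. Proof of Lemma 2

Let $\mathbf Y_j$ be the restriction of $\sqrt w\,\mathbf C\mathbf b$ to block $j$. The vectors $\mathbf Y_1,\dots,\mathbf Y_{w-1}$ are independent and identically distributed. The event $\|\mathbf C\mathbf b\|<d$ implies $\sum_{j<w}\|\mathbf Y_j\|^2<d^2w$. By Markov's inequality,

$$\Pr(\|\mathbf C\mathbf b\|<d)\le e^{\lambda d^2w}\left(\mathrm E\,e^{-\lambda\|\mathbf Y_1\|^2}\right)^{w-1}.$$

Condition on the positions chosen in the first block by the $k$ codewords in the support of $\mathbf b$, and let $n_a$ be the number that choose position $a$. The entries of $\mathbf Y_1$ are now independent. Entry $a$ contributes a factor of at most $\phi(n_a)$ to the expectation, where

$$\phi(0)=1,\qquad\phi(1)=e^{-\lambda\eta^2},\qquad\phi(n)=\beta\quad(n\ge2).$$

For $n=1$, this holds because nonzero integers have absolute value at least one. For $n\ge2$, condition on all but one of the amplitudes at that position.

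Averaging over the multinomial distribution of $(n_1,\dots,n_s)$ gives

$$\begin{aligned}\mathrm E\,e^{-\lambda\|\mathbf Y_1\|^2}&\le\frac{k!}{s^k}\sum_{n_1+\dots+n_s=k}\ \prod_{a=1}^s\frac{\phi(n_a)}{n_a!}\\&\le\frac{k!}{(sy)^k}\left(\sum_{n\ge0}\frac{\phi(n)y^n}{n!}\right)^s\\&=\frac{k!}{(sy)^k}\left(1+ye^{-\lambda\eta^2}+\beta(e^y-1-y)\right)^s.\end{aligned}$$

The lemma follows from $k!\le k^k$ and $1+x\le e^x$. $\blacksquare$

### B. Proof of Lemma 4

Let $X_0,\dots,X_K$ be the vertices of the walk, $\pi$ its initial distribution, and $P$ its transition operator. The distribution $\pi$ is stationary, and $P$ is self-adjoint on $L^2(\pi;\mathbb R^m)$ with spectrum in $[-1,1]$. Let $\mathbf f(x)$ be the average of the vectors on the edges oriented away from $x$.

Each step of the walk is uniformly distributed over the oriented edges. Since reversal negates the vector of an edge,

$$\mathrm E[\boldsymbol\xi_i\mid X_i]=-\mathbf f(X_i).$$

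For $j>i$, the vectors $\boldsymbol\xi_i$ and $\boldsymbol\xi_j$ are conditionally independent given $X_i$, and $\mathrm E[\boldsymbol\xi_j\mid X_i]=(P^{j-i-1}\mathbf f)(X_i)$. Thus, for $i<K$,

$$\sum_{j=i+1}^K\mathrm E\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle=-\left\langle\mathbf f,(I+P+\dots+P^{K-i-1})\mathbf f\right\rangle_\pi\le0,$$

because $1+x+\dots+x^n\ge0$ on $[-1,1]$ for every $n\ge0$. Expanding the square gives

$$\mathrm E\Bigl\|\sum_{i=1}^K\boldsymbol\xi_i\Bigr\|^2\le\sum_{i=1}^K\mathrm E\|\boldsymbol\xi_i\|^2\le K\delta^2.\qquad\blacksquare$$
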